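\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array,microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\logit}{\operatorname{logit}_2}

\title{Refinement, Temperature and the One-Bit Threshold:\\
Sharp Coherence Guarantees for Candidate-Scoring Decision Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A candidate-scoring decision model is incoherent when dividing one candidate into two changes the odds it reports. The change can be measured in decibans without outcome labels. We determine how large it can be before the reports cease to describe a probability distribution: the threshold is exactly one bit, or 3.01 decibans. If no single refinement moves the odds between two candidates by more than $b<1$ bits, then for every $a\in(b,1)$ there is one distribution $\mu$ such that the forecast of every event lies between $\mu(E)^{1+a}/C$ and $C\mu(E)^{1-a}$. Neither $C$ nor the size of the candidate sets involved depends on the number of outcomes, and nothing is assumed about the architecture. The limiting exponents $1\pm b$ are those of a coherent model read at the wrong temperature, so a temperature error is the worst case. At one bit there are models that give probability near zero to each event on a list although, whatever the outcome, almost all of these events occur. The test that compares only two-candidate and three-candidate sets has two sharp thresholds of its own. It gives both bounds, with exponents $1\pm2b$, below 1.51 decibans, and it gives the lower bound below 2.39 decibans, an odds factor of $\sqrt3$. In that range, a failure of the lower bound on $L$ questions can be traced to a single offending refinement with $O(L)$ expected queries.
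\end{abstract}

\section{Introduction}\label{sec:intro}
A candidate-scoring decision model is shown a set of mutually exclusive and exhaustive answers and distributes probability over them. Each response is normalized, but nothing ties the responses to different candidate sets together. A user who asks many questions about one input nevertheless treats the answers as properties of a single distribution over outcomes. Trained models satisfy the identities behind this reading only approximately. What the user needs to know is how much of the reading survives a given amount of local disagreement.

Sudjianto and Burakov \cite{sb} characterize the exact case under Luce's choice model \cite{luce}, where coherence amounts to log-sum-exp aggregation of the scores. They also propose a measure of departure from it, the change in log-odds when one candidate is divided into two. They report 0.20 and 0.69 decibans for two trained students and 5.0 and 17.5 decibans for two zero-shot readings, and they treat the coherence of models that read all candidates in one context as an empirical question. Violations of additivity have been found in many models of this type \cite{li,joy,feng}, and training methods that reduce them have been proposed \cite{noh}. In human judgment the same effect is known as unpacking \cite{tk}. Such measurements leave open what a given departure implies. A rare event is reached through many refinements, and many overlapping partitions constrain one another, so small departures could add up without limit.

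We show that they add up in a controlled way if and only if they are bounded by a number $b$ smaller than one bit. In that case the log-probabilities of any model agree with those of one distribution up to an additive constant and a relative error arbitrarily close to $b$ (Theorem~\ref{th:main}). Temperature scaling \cite{guo} already produces relative error $b$, so no architecture does worse than a wrong temperature. At one bit a model can be confidently wrong at every outcome. When only three-candidate refinements are examined, as in \cite{sb}, this failure begins exactly at the odds factor $\sqrt3$ (Theorem~\ref{th:root3} and Proposition~\ref{prop:root3}).

The closest earlier results concern set functions. Kalton and Roberts \cite{kr} prove that a set function with additive defect $\epsilon$ is within a constant multiple of $\epsilon$ of a signed measure, and Ho and Kania \cite{hk} reduce the constant to $18.71$. A departure of $b$ bits bounds the defect by $0.52b$, so this route gives an error of about $9.7b$. That bound exceeds one at about $0.31$ decibans, and for any $b>0$ it leaves the odds of rare events undetermined. Kalton and Montgomery-Smith \cite{kms} construct measures from power-type estimates on disjoint families. We use their theorem, and Section~\ref{sec:single}, which settles the case of independently computed scores, is largely an assembly of their method and classical tools. The main new work is to obtain the sharp estimates when every score may depend on the whole candidate set, and to treat the three-candidate test in a range where one of those estimates is false. Dutch-book audits such as \cite{as} measure the global incoherence of a given list of forecasts. Our question is which local tolerances control it for all lists.

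Section~\ref{sec:setup} defines the departure and the sense in which one distribution represents a model. Section~\ref{sec:examples} gives the two examples that limit any guarantee. Section~\ref{sec:single} passes from estimates on partitions to a single distribution. Section~\ref{sec:main} proves the one-bit theorem. Section~\ref{sec:three} determines both thresholds of the three-candidate test and gives the search procedure, and Section~\ref{sec:reading} applies the results to the departures reported in \cite{sb}.

\section{Departure and representation}\label{sec:setup}
\subsection{Refinements of a candidate set}
The input is fixed and omitted from the notation. Let $\Omega$ be a set of $K<\infty$ outcomes. A candidate set is a partition $\cP$ of $\Omega$ into nonempty events. A \emph{model} assigns a strictly positive probability vector $q_\cP$ to every candidate set, with wording and order fixed by an arbitrary rule. For a union $E$ of candidates, $q_\cP(E)$ is the sum of their probabilities. An empty set in a list of candidates is dropped and has probability zero. The \emph{forecast} of an event is
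\[
q(E)=q_{\{E,E^c\}}(E),\qquad q(\emptyset)=0,\quad q(\Omega)=1 .
\]

A \emph{refinement} replaces $\cP$ by a candidate set $\cP'$ in which one candidate has been divided into two. Its \emph{departure}, in bits, is the largest change in the log-odds between two of the original candidates,
\begin{equation}\label{eq:departure}
\max_{F,G\in\cP}\ \log_2\frac{q_{\cP'}(F)/q_{\cP'}(G)}{q_\cP(F)/q_\cP(G)} .
\end{equation}
One bit is $10\log_{10}2\approx3.01$ decibans. For $m\ge3$ let $\Delta_m$ be the largest departure with $|\cP'|\le m$, and let $\Delta_\infty$ be the largest over all refinements. For $|\cP'|=3$, \eqref{eq:departure} is the quantity measured in \cite{sb}. Throughout, $b\ge0$ is a tolerance in bits and $\Lambda=2^b$.

Suppose $\Delta_m\le b$. In a refinement with $|\cP'|\le m$, the ratios $q_{\cP'}(F)/q_\cP(F)$ have mean one under $q_\cP$ and are within a factor $\Lambda$ of each other, so each lies in $[1/\Lambda,\Lambda]$. Refining $\{E,E^c\}$ step by step gives
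\begin{equation}\label{eq:chain}
\Lambda^{-(j-2)}q(E)\le q_\cP(E)\le\Lambda^{j-2}q(E)
\end{equation}
whenever $E$ is a union of candidates of $\cP$, $|\cP|\le j$ and $2\le j\le m$.

A model has \emph{independent scores} if $q_\cP(F)=w(F)/\sum_{G\in\cP}w(G)$ for positive weights $w$. Dividing a candidate $A\cup B\ne\Omega$ into $A$ and $B$ then has departure
\begin{equation}\label{eq:luce}
\left|\log_2\frac{w(A)+w(B)}{w(A\cup B)}\right|
\end{equation}
whatever the other candidates are, so $\Delta_3=\Delta_\infty$.

For general models the three-candidate test has a simple description. Let $g(t)=\Lambda t/(1-t+\Lambda t)$ be the map that multiplies odds by $\Lambda$. A pair $(A,B)$ of disjoint events \emph{passes} if the three refinements that lead to $\{A,B,(A\cup B)^c\}$ have departure at most $b$, or if one of these three sets is empty. Checking a pair takes at most four queries, and $\Delta_3\le b$ means that every pair passes.

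\begin{lemma}[Three candidates]\label{lem:three}
If $(A,B)$ passes, then
\begin{align}
g^{-1}(q(A))+g^{-1}(q(B))&\le g(q(A\cup B)),\label{eq:I}\\
g^{-1}(q(A\cup B))&\le g(q(A))+g(q(B)),\label{eq:II}
\end{align}
and consequently
\begin{equation}\label{eq:quasi}
\Lambda^{-2}\{q(A)+q(B)\}\le q(A\cup B)\le\Lambda^2\{q(A)+q(B)\}.
\end{equation}
Conversely, let numbers $q(E)=1-q(E^c)\in(0,1)$ be given for $E\ne\emptyset,\Omega$. If every three-candidate set contains a pair satisfying \eqref{eq:I} and \eqref{eq:II}, these numbers are the forecasts of a model with $\Delta_3\le b$.
\end{lemma}
\begin{proof}
If one of the three sets is empty, then $q(A\cup B)=q(A)+q(B)$, and \eqref{eq:I} and \eqref{eq:II} follow from $g^{-1}(t)\le t\le g(t)$. Otherwise passing means that each of the three candidates $F$ receives a probability in $[g^{-1}(q(F)),g(q(F))]$. Such a probability vector exists if and only if the left endpoints sum to at most one and the right endpoints to at least one. Since $g(t)+g^{-1}(1-t)=1$, these conditions are \eqref{eq:I} and \eqref{eq:II}. The vector can be chosen separately for each three-candidate set, which proves the converse. Finally, $g(t)\le\Lambda t$ and $g^{-1}(t)\ge t/\Lambda$ give \eqref{eq:quasi}.
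\end{proof}

\subsection{Representation by one distribution}
A probability distribution $\mu$ on $\Omega$ \emph{represents} $q$ with exponents $0<\alpha\le\beta$ and constant $C$ if
\begin{equation}\label{eq:rep}
C^{-1}\mu(E)^{\beta}\le q(E)\le C\,\mu(E)^{\alpha}\qquad\text{for every }E\subseteq\Omega .
\end{equation}
We seek exponents and constants that do not depend on $K$. This matters because $n$ binary attributes already generate $2^n$ outcomes.

For $(\alpha,\beta)=(1-a,1+a)$, \eqref{eq:rep} says that $\log_2q(E)$ differs from $\log_2\mu(E)$ by at most $a|\log_2\mu(E)|+\log_2C$. Under any distribution of binary questions and outcomes, the logarithmic loss of the model is therefore within a factor $1\pm a$ of that of $\mu$, up to $\log_2C$ bits. Adding the bounds for $E$ and $E^c$ gives the form in log-odds,
\begin{equation}\label{eq:logit}
|\logit q(E)-\logit\mu(E)|\le a\,|\logit\mu(E)|+2a+2\log_2C,
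\end{equation}
where $\logit t=\log_2\{t/(1-t)\}$.

At the other extreme, call a model \emph{$\delta$-wrong} if there are events $E_1,\ldots,E_n$ such that $q(E_j)\le\delta$ for every $j$ and every outcome belongs to at least $(1-\delta)n$ of them. Its mean Brier score on these questions is at least $(1-\delta)^3$ whatever the outcome. For $\delta<\frac12$ its preferred answer is wrong on a fraction at least $1-\delta$ of them, and temperature scaling does not change this. The lower bound in \eqref{eq:rep} excludes such behavior for small $\delta$, because some $E_j$ has $\mu(E_j)\ge1-\delta$, which forces $C\delta\ge(1-\delta)^\beta$.

\section{Temperature scaling and the covering model}\label{sec:examples}
\begin{proposition}[Exponents forced by temperature]\label{prop:temp}
Let $b<1$. If every model with independent scores and $\Delta_\infty\le b$ has a representation with the same $\alpha$, $\beta$ and $C$, then $\alpha\le1-b$ and $\beta\ge1+b$.
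\end{proposition}
\begin{proof}
Take $w(E)=(|E|/K)^s$, the uniform distribution read at temperature $1/s$. The ratio $(x^s+y^s)/(x+y)^s$ lies between $1$ and $2^{1-s}$, so $\Delta_\infty\le|s-1|$ by \eqref{eq:luce}. Every single outcome has forecast of order $K^{-s}$. Any $\mu$ gives some outcome probability at least $1/K$ and some outcome probability at most $1/K$. As $K\to\infty$, the lower bound in \eqref{eq:rep} thus forces $\beta\ge s$, and the upper bound forces $\alpha\le s$. Take $s=1\pm b$.
\end{proof}

The second example is a covering number, a standard finite form of the pathological submeasures of Herer and Christensen \cite{hc}. For $1\le k<n$ let $\Omega$ consist of the $k$-element subsets of $\{1,\ldots,n\}$, and put
\begin{equation}\label{eq:cover}
E_j=\{\omega:j\notin\omega\},\qquad
\chi(E)=\min\Big\{|J|:E\subseteq\bigcup_{j\in J}E_j\Big\}.
\end{equation}
The function $\chi$ is monotone and subadditive, and $\chi(E_j)=1$. The family indexed by $J$ misses exactly the outcomes that contain $J$, so $\chi(\Omega)=k+1$ and hence $\chi(E_j^c)\ge k$. Every outcome belongs to $n-k$ of the events $E_j$.

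\begin{proposition}[Failure at one bit]\label{prop:cover}
For every $\delta\in(0,1)$ there is a $\delta$-wrong model with independent scores and $\Delta_\infty\le1$.
\end{proposition}
\begin{proof}
Take $w=\chi$. By subadditivity and monotonicity the ratio in \eqref{eq:luce} lies in $[1,2]$. Moreover $q(E_j)\le1/(k+1)$. Choose $k\ge1/\delta$ and $n\ge k/\delta$.
\end{proof}

\section{From estimates on partitions to a single distribution}\label{sec:single}
\subsection{Lower and upper estimates}
In this section $w$ is a set function that vanishes on $\emptyset$ and is positive elsewhere. It has a \emph{lower estimate} with exponent $\alpha$ and constant $C_-$, or an \emph{upper estimate} with exponent $\beta$ and constant $C_+$, if the corresponding half of
\begin{equation}\label{eq:estimates}
C_-^{-1}\Big(\sum_iw(E_i)^{1/\alpha}\Big)^{\alpha}\le w(E)\le C_+\Big(\sum_iw(E_i)^{1/\beta}\Big)^{\beta}
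\end{equation}
holds for every partition $(E_i)$ of every event $E$. The first lemma is of Aoki--Rolewicz type, and its proof is the argument of Campbell's coding theorem \cite{campbell}.

\begin{lemma}[Merging along a code tree]\label{lem:tree}
Let $a\ge0$. If $w(A\cup B)\le2^a\{w(A)+w(B)\}$ for disjoint $A,B$, then $w$ has an upper estimate with exponent $1+a$ and constant $2^a$. If $a<1$ and $w(A\cup B)\ge2^{-a}\{w(A)+w(B)\}$ for disjoint $A,B$, then $w$ has a lower estimate with exponent $1-a$ and constant $2^a$. For a partition into $n$ events, each estimate uses the hypothesis for only $n-1$ pairs, determined by the numbers $w(E_i)$.
\end{lemma}
\begin{proof}
Let $s=1+a$ in the first case and $s=1-a$ in the second. Put $Z=\sum_iw(E_i)^{1/s}$ and $\pi_i=w(E_i)^{1/s}/Z$. By Kraft's inequality there is a binary tree with leaves $E_i$ at depths $d_i\le1+\log_2(1/\pi_i)$. Applying the hypothesis at its $n-1$ branching nodes gives, in the two cases,
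\[
w(E)\le\sum_i2^{ad_i}w(E_i)\le2^aZ^s\sum_i\pi_i^{s-a},\qquad
w(E)\ge\sum_i2^{-ad_i}w(E_i)\ge2^{-a}Z^s\sum_i\pi_i^{s+a}.
\]
In each case the last sum is $\sum_i\pi_i=1$.
\end{proof}

For $r>1$ let $\kappa_r=2(2^r-1)^{-1/r}-1$. This number is positive and tends to one as $r\to1$.

\begin{lemma}[Kalton and Montgomery-Smith {\cite[Theorem 2.1]{kms}}]\label{lem:kms}
Let $\phi$ be a monotone set function on $\Omega$ with $\phi(\emptyset)=0$. Suppose that $\phi$ is subadditive and $\phi^r$ is superadditive on disjoint sets. Then there is a measure $\lambda$ with $0\le\lambda\le\phi$ and $\lambda(\Omega)\ge\kappa_r\phi(\Omega)$.
\end{lemma}

In \cite[Proposition 3.5]{kms} a lower and an upper bound are obtained with two different measures. We need one measure for both. The proof below uses the regularization of \cite[Lemma 3.1]{kms} and an inequality from their proof of Lemma~\ref{lem:kms}, and it concludes in the manner of Pisier's factorization theorem \cite{pisier}.

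\begin{proposition}[One distribution for both bounds]\label{prop:single}
Let $w(\Omega)=1$, let \eqref{eq:estimates} hold with $0<\alpha<\beta$ and put $r=\beta/\alpha$. Then some distribution represents $w$ with exponents $\alpha,\beta$ and constant $C_-C_+r^\alpha\kappa_r^{-\beta}$.
\end{proposition}
\begin{proof}
Taking extrema over the partitions of $E$, define
\[
\psi(E)=\max\sum_iw(E_i)^{1/\alpha},\qquad\phi(E)=\min\sum_i\psi(E_i)^{1/r}.
\]
Then $\psi$ is superadditive and $\phi$ is subadditive. By \eqref{eq:estimates}, $w^{1/\alpha}\le\psi\le(C_-w)^{1/\alpha}$ and $(w/C_+)^{1/\beta}\le\phi\le(C_-w)^{1/\beta}$. Hence
\begin{equation}\label{eq:equiv}
\left(\frac{w(E)}{C_-C_+}\right)^{1/\beta}\le\frac{\phi(E)}{\phi(\Omega)}\le\{C_-C_+w(E)\}^{1/\beta}.
\end{equation}
For disjoint $A,B$ and any partition $(E_i)$ of $A\cup B$, Minkowski's inequality gives
\[
\sum_i\psi(E_i)^{1/r}\ge\sum_i\{\psi(E_i\cap A)+\psi(E_i\cap B)\}^{1/r}\ge\{\phi(A)^r+\phi(B)^r\}^{1/r}.
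\]
Thus $\phi^r$ is superadditive, and in particular $\phi$ is monotone.

Let $\lambda$ have the largest total mass among measures with $0\le\lambda\le\phi$, and put $\mu=\lambda/\lambda(\Omega)$. By Lemma~\ref{lem:kms}, $\mu(E)\le\phi(E)/\{\kappa_r\phi(\Omega)\}$. With \eqref{eq:equiv} this gives $w(E)\ge\kappa_r^\beta\mu(E)^\beta/(C_-C_+)$.

For the other bound fix $E\ne\emptyset$. Lemma~\ref{lem:kms}, applied within $E$, gives a measure $\nu\le\phi$ supported on $E$ with $\nu(E)\ge\kappa_r\phi(E)$. Let $r'$ be the conjugate exponent of $r$, and let $c,d\ge0$ satisfy $c^{r'}+d^{r'}=1$. By H\"older's inequality, for every event $F$,
\[
c\,\lambda(F\setminus E)+d\,\nu(F\cap E)\le\{\phi(F\setminus E)^r+\phi(F\cap E)^r\}^{1/r}\le\phi(F).
\]
The left side is a measure in $F$, so its total mass is at most $\lambda(\Omega)$. Maximizing over $c,d$ gives $\lambda(E^c)^r+\nu(E)^r\le\lambda(\Omega)^r$. Since $\lambda(\Omega)\le\phi(\Omega)$,
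\[
\left(\frac{\kappa_r\phi(E)}{\phi(\Omega)}\right)^r\le1-\{1-\mu(E)\}^r\le r\mu(E),
\]
and \eqref{eq:equiv} gives $w(E)\le C_-C_+r^\alpha\kappa_r^{-\beta}\mu(E)^\alpha$.
\end{proof}

For $0<a<1$ put $\Gamma_a=4^ar^{1-a}\kappa_r^{-(1+a)}$ with $r=(1+a)/(1-a)$, and put $\Gamma_0=1$. Then $\Gamma_a=1+O(a)$ as $a\to0$.

\begin{corollary}[Additivity up to a factor]\label{cor:quasi}
Let $0\le a<1$ and $w(\Omega)=1$. If $w(A\cup B)$ is within a factor $2^a$ of $w(A)+w(B)$ for all disjoint $A,B$, then $w$ has a representation with exponents $1-a,1+a$ and constant $\Gamma_a$.
\end{corollary}
\begin{proof}
For $a=0$ take $\mu=w$. Otherwise combine Lemma~\ref{lem:tree} and Proposition~\ref{prop:single}.
\end{proof}

\subsection{Independent scores}
\begin{proposition}[Representation of independent scores]\label{prop:luce}
A model with independent scores and $\Delta_3\le b<1$ has a representation with exponents $1-b,1+b$ and constant $2^b\Gamma_b$.
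\end{proposition}
\begin{proof}
We may assume $K\ge2$. Set $w(\emptyset)=0$, and let $Z(E)=w(E)+w(E^c)$ for $E\ne\emptyset,\Omega$. By \eqref{eq:luce}, both $Z(E)$ and $Z(F)$ are within a factor $\Lambda$ of the total weight of the four intersections of $E,E^c$ with $F,F^c$. Hence $\max Z\le\Lambda^2\min Z$. The model does not depend on $w(\Omega)$, so we may set $w(\Omega)=(\max Z\cdot\min Z)^{1/2}$ and rescale so that $w(\Omega)=1$. Then $Z(E)\in[1/\Lambda,\Lambda]$, and Corollary~\ref{cor:quasi} applies to $w$ with $a=b$. The forecast $q(E)=w(E)/Z(E)$ is within a factor $\Lambda$ of $w(E)$.
\end{proof}

At $b=0$ this recovers the log-sum-exp condition of \cite{sb}. The exponents are optimal by Proposition~\ref{prop:temp}.

\section{Arbitrary models and the one-bit threshold}\label{sec:main}
Without independent scores there are no weights to which Lemma~\ref{lem:tree} could be applied. The forecasts satisfy only \eqref{eq:quasi}, which loses $2b$ bits per level of the tree: $b$ for dividing an event and $b$ for merging the unused part into the complement. We avoid the second loss by leaving the unused parts in the candidate set and following the odds against a reference candidate. At the end of the path the remaining candidate and the reference candidate are exchangeable, which allows us to compare them without merging anything.

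\subsection{The lower estimate}
\begin{proposition}[Lower estimate in a shared context]\label{prop:lower}
Let $b<1$ and $0<\alpha<1-b$. There are $m$ and $C_-$, depending only on $b$ and $\alpha$, such that the forecasts of every model with $\Delta_m\le b$ have a lower estimate with exponent $\alpha$ and constant $C_-$.
\end{proposition}
\begin{proof}
Put $M=2^k+1$ and $m=k+3$, with $k$ so large that
\begin{equation}\label{eq:theta}
\theta=\frac{k(1-b)-2b}{\log_2M}>\alpha .
\end{equation}
Let $E_1,\ldots,E_M$ be disjoint nonempty events with union $U$, and arrange them in uniformly random order. Let $G$ be the last event, $W_j$ the union of the first $2^{k-j}$ events and $S_j=W_{j-1}\setminus W_j$. Write $u_j$ for the model's response to
\[
\cP_j=\{U^c,G,S_1,\ldots,S_j,W_j\},\qquad0\le j\le k .
\]
The set $\cP_j$ arises from $\cP_{j-1}$ by dividing $W_{j-1}$, so
\[
\frac{2\sqrt{u_j(W_j)u_j(S_j)}}{u_j(G)}\le\frac{u_j(W_j)+u_j(S_j)}{u_j(G)}\le\Lambda\,\frac{u_{j-1}(W_{j-1})}{u_{j-1}(G)}.
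\]
Exchanging the first $2^{k-j}$ events with the next $2^{k-j}$ preserves the law of the order, leaves $\cP_j$ and $G$ unchanged and swaps $W_j$ with $S_j$. Therefore $\rho_j=\E\log_2\{u_j(W_j)/u_j(G)\}$ satisfies $\rho_j\le\rho_{j-1}-(1-b)$. Exchanging the first event with the last leaves $\cP_k$ unchanged and swaps $W_k$ with $G$, so $\rho_k=0$. Hence $\rho_0\ge k(1-b)$. By \eqref{eq:chain}, $u_0(W_0)\le u_0(U)\le\Lambda q(U)$ and $u_0(G)\ge q(G)/\Lambda$. It follows that
\[
q(U)\ge M^\theta\min_iq(E_i).
\]

By iteration, a union of $M^\ell$ disjoint events has forecast at least $M^{\ell\theta}$ times the smallest of their forecasts. Now take any partition of an event $E$, numbered so that $q(E_1)\ge q(E_2)\ge\cdots$. For $M^\ell\le i<M^{\ell+1}$, apply this to the first $M^\ell$ events. Their union has forecast at most $\Lambda^2q(E)$ by \eqref{eq:quasi}, so $q(E_i)\le\Lambda^2(M/i)^\theta q(E)$. The estimate follows with $C_-=\Lambda^2M^\theta(\sum_{i\ge1}i^{-\theta/\alpha})^\alpha$, which is finite by \eqref{eq:theta}.
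\end{proof}

By \eqref{eq:quasi} and Lemma~\ref{lem:tree}, the forecasts also have an upper estimate with exponent $1+2b<3$. Proposition~\ref{prop:single} therefore gives a preliminary representation. We record the part that is used below: for every $b<1$ there are $m_0\ge3$ and $c_0\in(0,1]$ such that, on any finite outcome space,
\begin{equation}\label{eq:prelim}
\Delta_{m_0}\le b\quad\Longrightarrow\quad\text{some distribution }\mu\text{ satisfies }q(E)\ge c_0\,\mu(E)^3\text{ for all }E .
\end{equation}

\subsection{The upper estimate}
For the upper estimate the inequality between arithmetic and geometric means points the wrong way. We must follow the more probable half at each step, and this choice destroys exchangeability. We therefore need the final two candidates to be comparable at the end of every path at once. We obtain this by applying \eqref{eq:prelim} to the model that remains when the unused parts are held fixed.

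\begin{lemma}[A small subfamily with a large forecast]\label{lem:small}
Let $b<1$ and $k\ge2$. There are $c_1>0$, depending only on $b$, and $c_2>0$, depending only on $b$ and $k$, with the following property. If $\Delta_{m_0+k+1}\le b$ and $E_1,\ldots,E_N$ are disjoint nonempty events with union $U$, then at least one of the following holds.
\begin{enumerate}
\item[(i)] Some $E_i$ has $q(E_i)\ge c_2\,q(U)$.
\item[(ii)] Some union $G$ of at most $2N/2^k$ of the events has $q(G)\ge c_1(2\Lambda)^{-k}q(U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Random labels.} Give the events independent labels, uniform on $\{*\}\cup\{0,1\}^k$. Let $G$ be the union of the events labeled $*$. For a binary word $v$ of length at most $k$, let $W_v$ be the union of the events whose label is a binary word beginning with $v$. The empty word gives $U\setminus G$. Let $\cS_v$ be the list consisting of $U^c$ and the sets $W_{v'}$, where $v'$ is a nonempty prefix of $v$ with its last digit reversed. Then $\cP_v=\cS_v\cup\{W_v,G\}$ is a candidate set. For $|v|<k$ the sets $\cP_{v0}$ and $\cP_{v1}$ coincide, and they arise from $\cP_v$ by dividing $W_v$ into $W_{v0}$ and $W_{v1}$. If one of these parts is empty, the candidate set does not change.

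\emph{Models in a fixed context.} Let $|v|=k$ and $V_v=W_v\cup G$. If $V_v\ne\emptyset$, define a model on the outcome space $V_v$ by
\[
q^v_\cQ(F)=\frac{q_{\cS_v\cup\cQ}(F)}{q_{\cS_v\cup\cQ}(V_v)},\qquad F\in\cQ,
\]
for partitions $\cQ$ of $V_v$. The normalization does not affect odds, and $|\cS_v|\le k+1$, so this model has $\Delta_{m_0}\le b$. Choose a distribution $\mu^v$ for it as in \eqref{eq:prelim}, by a rule that depends only on the list $\cS_v$.

Conditionally on $\cS_v$, each $E_i\subseteq V_v$ belongs to $G$ with probability $\frac12$, independently. Put $\tau=2^{-k-4}$. If all these events have $\mu^v(E_i)\le\tau$, then $\mu^v(G)$ has conditional mean $\frac12$ and conditional variance at most $\tau/4$. By Chebyshev's inequality it is then below $\frac14$ with probability at most $4\tau$. Summed over the $2^k$ words, these probabilities are at most $\frac14$. By Markov's inequality, more than $2N/2^k$ events are labeled $*$ with probability at most $\frac12$. We can therefore fix labels such that $G$ contains at most $2N/2^k$ events and, for every word $v$ of length $k$ with $V_v\ne\emptyset$,
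\begin{equation}\label{eq:either}
\mu^v(G)\ge\tfrac14\qquad\text{or}\qquad\mu^v(E_i)>\tau\ \text{ for some }E_i\subseteq V_v .
\end{equation}

\emph{The heavier path.} Since $k\ge2$, $U\setminus G$ is nonempty. Start from the empty word, and at each step append the digit whose part has the larger probability in the refined candidate set. Let $v$ be the final word. Write $W_j$ and $u_j$ for the part and the response belonging to its prefix of length $j$. Each $W_j$ is nonempty, and $u_j(W_j)\ge\frac12u_j(W_{j-1})$. The bound on the departure gives
\begin{equation}\label{eq:path}
u_j(W_j)\ge\frac{u_{j-1}(W_{j-1})}{2\Lambda},\qquad
u_j(G)\ge\frac{u_{j-1}(G)}{\Lambda},\qquad
\frac{u_j(W_j)}{u_j(G)}\ge\frac1{2\Lambda}\,\frac{u_{j-1}(W_{j-1})}{u_{j-1}(G)},
\end{equation}
the last inequality provided that $G\ne\emptyset$.

Suppose the first alternative of \eqref{eq:either} holds for $v$. Then $G\ne\emptyset$ and $q^v(G)\ge c_0/64$. The last inequality of \eqref{eq:path} gives
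\[
\frac{u_0(U)}{u_0(G)}=1+\frac{u_0(W_0)}{u_0(G)}\le(2\Lambda)^k\left\{1+\frac{u_k(W_k)}{u_k(G)}\right\}=\frac{(2\Lambda)^k}{q^v(G)}.
\]
By \eqref{eq:chain} the left side is at least $\Lambda^{-2}q(U)/q(G)$. Hence (ii) holds with $c_1=c_0/(64\Lambda^2)$, which does not depend on $k$.

Otherwise $q^v(E_i)\ge c_0\tau^3$ for some $E_i\subseteq V_v$. The candidate set defining $q^v(E_i)$ has at most $k+3$ members, so \eqref{eq:chain} gives $q(E_i)\ge\Lambda^{-2(k+1)}c_0\tau^3q(V_v)$. By \eqref{eq:chain} and the first two inequalities of \eqref{eq:path},
\[
q(V_v)\ge\Lambda^{-(k+1)}u_k(V_v)\ge\Lambda^{-(k+1)}(2\Lambda)^{-k}u_0(U)\ge\Lambda^{-(k+2)}(2\Lambda)^{-k}q(U).
\]
Hence (i) holds with $c_2=c_0\tau^3\Lambda^{-(3k+4)}(2\Lambda)^{-k}$.
\end{proof}

\begin{proposition}[Upper estimate in a shared context]\label{prop:upper}
Let $b<1$ and $\beta>1+b$. There are $m$ and $C_+$, depending only on $b$ and $\beta$, such that the forecasts of every model with $\Delta_m\le b$ have an upper estimate with exponent $\beta$ and constant $C_+$.
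\end{proposition}
\begin{proof}
Fix $\theta\in(1+b,\beta)$. Since $2\Lambda=2^{1+b}$ and $c_1$ does not depend on $k$, there is $k\ge2$ with $c_1^{-1}(2\Lambda)^k(2/2^k)^\theta\le1$. Put $m=m_0+k+1$. We claim that any $N$ disjoint nonempty events with union $U$ satisfy
\begin{equation}\label{eq:weak}
q(U)\le c_2^{-1}N^\theta\max_iq(E_i).
\end{equation}
In case (i) of Lemma~\ref{lem:small} this is immediate. In case (ii), $G$ is a nonempty union of fewer than $N$ events, and induction on $N$ gives
\[
q(U)\le c_1^{-1}(2\Lambda)^k\,c_2^{-1}(2N/2^k)^\theta\max_iq(E_i)\le c_2^{-1}N^\theta\max_iq(E_i).
\]

Now take any partition of an event $E$, numbered in decreasing order of forecast. Put $T=(\sum_iq(E_i)^{1/\beta})^\beta$, so that $q(E_i)\le Ti^{-\beta}$. Let $B_\ell$ be the union of the $E_i$ with $2^\ell\le i<2^{\ell+1}$. By \eqref{eq:weak}, $q(B_\ell)\le c_2^{-1}2^{-\ell(\beta-\theta)}T$. By \eqref{eq:quasi}, Lemma~\ref{lem:tree} applies to the partition $(B_\ell)$ with $a=2b$ and gives
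\[
q(E)\le\Lambda^2c_2^{-1}\Big(\sum_{\ell\ge0}2^{-\ell(\beta-\theta)/(1+2b)}\Big)^{1+2b}\,T .
\]
The series converges, which proves the estimate.
\end{proof}

\subsection{The threshold}
\begin{theorem}[The one-bit threshold]\label{th:main}
Let $0\le b<a<1$. There are an integer $m$ and a constant $C$, depending only on $a$ and $b$, such that every model with $\Delta_m\le b$ admits a probability distribution $\mu$ with
\begin{equation}\label{eq:main}
C^{-1}\mu(E)^{1+a}\le q(E)\le C\,\mu(E)^{1-a}\qquad\text{for every }E\subseteq\Omega .
\end{equation}
Neither bound holds uniformly for any $a<b$, even under the hypothesis $\Delta_\infty\le b$. Under the hypothesis $\Delta_\infty\le1$ there are $\delta$-wrong models for every $\delta>0$, so no exponents and constant give a representation of all such models.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:lower} with $\alpha=1-a$ and Proposition~\ref{prop:upper} with $\beta=1+a$, take the larger of the two values of $m$ and apply Proposition~\ref{prop:single} to $w=q$. The remaining statements follow from the examples in Propositions~\ref{prop:temp} and~\ref{prop:cover}.
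\end{proof}

Dependence on the other candidates thus changes neither the threshold nor the limiting exponents. The theorem does not say that a single temperature removes the distortion. The weights $\mu_1(E)^{1+b}+\mu_2(E)^{1-b}$, where the supports of $\mu_1$ and $\mu_2$ partition $\Omega$, have departure at most $b$ and are sharpened on one part of the outcome space and flattened on the other.

\section{The three-candidate test}\label{sec:three}
\subsection{Both bounds below half a bit}
When only $\Delta_3$ is controlled, the loss of $2b$ bits per level cannot be avoided.

\begin{theorem}[Representation from three candidates]\label{th:half}
Every model with $\Delta_3\le b<\frac12$ has a representation with exponents $1-2b,1+2b$ and constant $\Gamma_{2b}$. For any $b>0$, a lower bound in \eqref{eq:rep} that holds uniformly over models with $\Delta_3\le b$ requires $\beta\ge1+2b$, and a uniform upper bound requires $\alpha\le1-2b$. In particular, for $b\ge\frac12$ there is no uniform upper bound with $\alpha>0$.
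\end{theorem}
\begin{proof}
The first statement follows from \eqref{eq:quasi} and Corollary~\ref{cor:quasi}. For the rest, fix $s>0$ with $|s-1|<2b$ and a small $\tau>0$. Let $f(t)=\tau(t/\tau)^s$ on $[0,\tau]$, $f(t)=t$ on $[\tau,1-\tau]$ and $f(t)=1-f(1-t)$ on $[1-\tau,1]$. Put $q(E)=f(|E|/K)$. We check \eqref{eq:I} and \eqref{eq:II} for the two smallest members of a three-candidate set. Their relative sizes satisfy $x\le y$ and $x+y\le\frac23$. Let $R=\{f(x)+f(y)\}/f(x+y)$.

Suppose $x+y\le\sqrt\tau$. The slope of $\log f$ against $\log t$ on $(0,1-\tau]$ is $s$ or $1$. Hence $R$ lies between $1$ and $(x^s+y^s)/(x+y)^s$, and so within a factor $2^{|s-1|}<\Lambda^2$ of one. The three values of $f$ are at most $\sqrt\tau$. Since $g(t)/t\to\Lambda$ and $g^{-1}(t)/t\to1/\Lambda$ as $t\to0$, both inequalities hold for small $\tau$.

Suppose $x+y>\sqrt\tau$. For small $\tau$ we have $f(y)=y$, $f(x+y)=x+y$ and $|f(x)-x|\le\tau$, so $|R-1|\le\sqrt\tau$. On $(0,\frac23]$ the ratios $g(t)/t$ and $t/g^{-1}(t)$ exceed a constant greater than one, so both inequalities again hold for small $\tau$.

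The choice of $\tau$ does not depend on $K$. By Lemma~\ref{lem:three} we obtain models with $\Delta_3\le b$ in which every single outcome has forecast of order $K^{-s}$. As in Proposition~\ref{prop:temp}, the two bounds force $\beta\ge s$ and $\alpha\le s$ respectively. Let $s$ tend to $1+2b$ and to $\max\{0,1-2b\}$.
\end{proof}

For $b>\frac12$ the same $\tau$ works for all $s\in(0,1)$. Letting $s\to0$ gives arbitrarily many disjoint events whose forecasts all exceed $\tau/2$. The forecasts then fail to be uniformly exhaustive, which is the hypothesis under which measures are obtained from submeasures in \cite{kr}, and they have no uniform lower estimate.

\subsection{The lower bound below the odds factor \texorpdfstring{$\sqrt3$}{sqrt(3)}}
The lower bound in \eqref{eq:rep} nevertheless survives beyond half a bit. Two quantities decide how far. When an almost certain event is divided in two, one part keeps odds of nearly $1/\Lambda$. On the other hand, only boundedly many disjoint events can have odds above a fixed positive level greater than $\Lambda-2/\Lambda$. The first quantity exceeds the second exactly when $\Lambda<\sqrt3$.

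To set these facts against each other we divide and regroup events, an idea due to Kalton and Roberts \cite{kr}. Their concentrators divide each set into more than two parts, which would lose the threshold. We divide each set once, using a sparse random graph as in cuckoo hashing \cite{pr}.

\begin{theorem}[Lower bound and search for a violation]\label{th:root3}
Let $b<\frac12\log_23$. There is a constant $C$, depending only on $b$, such that for every model and every list of $L$ events at least one of the following holds.
\begin{enumerate}
\item[(i)] Some distribution $\mu$ satisfies $q(E)\ge C^{-1}\mu(E)^{1+2b}$ for every listed event.
\item[(ii)] The randomized procedure in the proof finds a three-candidate refinement with departure greater than $b$, using at most $CL$ queries in expectation.
\end{enumerate}
In particular, if $\Delta_3\le b$, then one distribution satisfies the bound in \textup{(i)} for all events.
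\end{theorem}
\begin{proof}
\emph{Heavy events.} Since $\Lambda^2<3$, there is $t_0\in(0,1)$ with
\[
\Lambda-\frac2\Lambda<\frac{t_0}{1-t_0}<\frac1\Lambda .
\]
Call an event heavy if its forecast is at least $t_0$. The right inequality says that $g(t_0)<\frac12$, so there is $\epsilon>0$ with $g^{-1}(1-\epsilon)\ge2g(t_0)$. By \eqref{eq:II}:
\begin{enumerate}
\item[(a)] If $q(A\cup B)\ge1-\epsilon$ and $(A,B)$ passes, then $A$ or $B$ is heavy.
\end{enumerate}
For $t>0$ the inequality $2g^{-1}(t)>g(t)$ is equivalent to $\Lambda t>(\Lambda^2-2)(1-t)$. Hence $2g^{-1}-g$ has a minimum $\gamma>0$ on $[t_0,1]$. If a pair of heavy events passes and $t$ is the smaller forecast, then \eqref{eq:I} gives $g(q(A\cup B))\ge g(t)+\gamma$, and the union is again heavy. Put $D=2^{\lceil1/\gamma\rceil}$. Since $g\le1$:
\begin{enumerate}
\item[(b)] If $D$ disjoint heavy events are merged along a complete binary tree, one of the $D-1$ merged pairs fails.
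\end{enumerate}

\emph{Duality.} Put $\beta=1+2b$, $\eta=1/(8D)$ and $s=\ln(2/\eta)$, and define $z>0$ by $\Lambda^4(2sz)^\beta=\epsilon$. Query the listed forecasts. If some nonnegative measure $\lambda$ of total mass $z$ satisfies $\lambda(E)\le q(E)^{1/\beta}$ on the list, then (i) holds with $\mu=\lambda/z$ and any $C\ge z^{-\beta}$. Otherwise linear programming duality gives numbers $y_E\ge0$, indexed by the list, with
\[
\sum_{E\ni\omega}y_E\ge1\quad\text{for every }\omega\in\Omega,\qquad\sum_Ey_E\,q(E)^{1/\beta}\le z .
\]
Select each listed event independently with probability $1-e^{-sy_E}$. The cost of a selection, defined as the sum of $q(E)^{1/\beta}$ over it, has mean at most $sz$. Condition on the cost being at most $2sz$, an event of probability at least $\frac12$. Let $F$ be the set of outcomes that lie in no selected event. Then
\begin{equation}\label{eq:rare}
\Pr(\omega\in F)\le2e^{-s}=\eta\qquad\text{for every }\omega .
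\end{equation}
Shrink the selected events $E$ to disjoint events $E'\subseteq E$ with the same union. Consider the pairs $(E',E\setminus E')$ together with the pairs used by Lemma~\ref{lem:tree}, with $a=2b$, to merge the nonempty $E'$. We call these at most $2L$ pairs the \emph{checks} of $F$. If they all pass, then \eqref{eq:quasi} gives $q(E')\le\Lambda^2q(E)$, and Lemma~\ref{lem:tree} gives
\begin{equation}\label{eq:sure}
q(F^c)\le\Lambda^4(2sz)^\beta=\epsilon .
\end{equation}

\emph{A random graph.} Take $N=12K$ vertices and $2DN$ edges. Independently for each edge $e$, draw two independent uniform ends and an independent copy $F_e$ of $F$. Loops and parallel edges are allowed. For an outcome $\omega$, let $H_\omega$ be the subgraph of edges with $\omega\in F_e$.

A connected multigraph with more edges than vertices contains two cycles sharing one vertex, two cycles joined by a path or three paths with common ends. Each of these consists of a path on $j\ge1$ distinct vertices and two further edges, which join its first and its last vertex to vertices of the path. By \eqref{eq:rare}, a given edge has prescribed ends and lies in $H_\omega$ with probability at most $2\eta/N^2$. The expected number of such configurations in $H_\omega$ is therefore at most
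\[
\sum_{j\ge1}N^jj^2\left(2DN\cdot\frac{2\eta}{N^2}\right)^{j+1}=\frac1N\sum_{j\ge1}j^22^{-j-1}=\frac3N .
\]
With probability at least $1-3K/N=\frac34$, every component of every $H_\omega$ is thus a tree or has exactly one cycle.

In that case the edges of each $H_\omega$ can be assigned to their ends so that no vertex receives two edges. To do so, orient each cycle consistently, orient the other edges away from the cycle or from a root, and assign each edge to its head. For $i=1,2$ let $F_e^i$ be the set of outcomes for which $e$ is assigned to its $i$th end. Then $F_e$ is the disjoint union of the parts $F_e^1$ and $F_e^2$, and parts of different edges at the same vertex are disjoint.

\emph{Inspection.} To inspect a vertex, test the checks of $F_e$ and the pair $(F_e^1,F_e^2)$ for every edge $e$ at the vertex, and query the forecasts of the parts. If $D$ different edges have heavy parts at the vertex, also test the pairs in (b) for these parts.

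If all the pairs belonging to an edge pass, then by \eqref{eq:sure} and (a) it has a heavy part, and we charge the edge to the end that carries this part. Otherwise we charge it to its first end. Inspection of a vertex charged with at least $D$ edges finds a failing pair, either among the pairs of these edges or by (b). The other vertices account for fewer than $DN$ of the $2DN$ edges. Hence inspecting both ends of a uniformly chosen edge finds a failing pair with probability at least $\frac12$.

One round of the procedure draws a graph, abandons it if the assignment above is impossible and otherwise inspects both ends of a random edge. A round succeeds with probability at least $\frac38$. The expected number of edges at the two ends is at most $1+8D$, so a round uses $O(DL)$ queries in expectation. Independent rounds are repeated until one succeeds, and Wald's identity gives (ii). If $\Delta_3\le b$, no pair fails, so (i) holds for the list of all events.
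\end{proof}

The exponent $1+2b$ is optimal by Theorem~\ref{th:half}. The next result shows that the range of $b$ is optimal too, including its endpoint.

\begin{proposition}[Failure at the odds factor $\sqrt3$]\label{prop:root3}
For every $\delta\in(0,1)$ there is a $\delta$-wrong model with $\Delta_3\le\frac12\log_23$.
\end{proposition}
\begin{proof}
Let $\Lambda=\sqrt3$. In the space of \eqref{eq:cover}, fix an outcome $\omega_0$ and put $h(E)=\min\{1,3\chi(E)/(k+1)\}$. This function is monotone and subadditive. For $E\ne\emptyset,\Omega$ define
\[
\frac{q(E)}{1-q(E)}=\Lambda^{\pm1}\frac{h(E)}{h(E^c)},
\]
with the positive sign if and only if $\omega_0\in E$. Then $q(E)+q(E^c)=1$.

Since $\chi(\Omega)=k+1$, every three-candidate set has a member with $h=1$. Let $A,B$ be the other two members, and put $x=h(A)$, $y=h(B)$ and $z=h(A\cup B)$. Then $\max\{x,y\}\le z\le\min\{1,x+y\}$. Each of $A$, $B$ and $A\cup B$ has a complement with $h=1$. For such an event $E$ with $h(E)=t$,
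\[
\big(g^{-1}(q(E)),\,g(q(E))\big)=
\begin{cases}
\big(\frac t{1+t},\,\frac{3t}{1+3t}\big),&\omega_0\in E,\\[3pt]
\big(\frac t{3+t},\,\frac t{1+t}\big),&\omega_0\notin E .
\end{cases}
\]
In every case \eqref{eq:II} follows from $z/(1+z)\le x/(1+x)+y/(1+y)$. For \eqref{eq:I} we use $x,y\le z\le1$. If $\omega_0\notin A\cup B$, its left side is at most $2z/(3+z)\le z/(1+z)$, as required. If $\omega_0\in A\cup B$, its left side is at most
\[
\frac z{1+z}+\frac z{3+z}\le\frac{2z}{1+3z}+\frac z{1+3z}=\frac{3z}{1+3z},
\]
again as required. Lemma~\ref{lem:three} gives a model with these forecasts and $\Delta_3\le\frac12\log_23$. Finally $h(E_j^c)=1$, so $q(E_j)\le3\sqrt3/(k+1)$. Choose $k\ge6/\delta$ and $n\ge k/\delta$.
\end{proof}

\section{Application: reading a reported departure}\label{sec:reading}
Table~\ref{tab:thresholds} collects the thresholds. They turn a tolerance in decibans into a statement about all the forecasts of a model for a given input.

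\begin{table}[ht]
\centering\small
\caption{Guarantees of the form \eqref{eq:rep} that hold uniformly in the number of outcomes when the departure is at most $b$ bits. Each holds below its threshold and fails at it. In the first row $a$ is any number in $(b,1)$.}\label{tab:thresholds}\vspace{6pt}
\begin{tabular}{lllcc}
\toprule
& & & \multicolumn{2}{c}{Threshold}\\
\cmidrule(lr){4-5}
Scores & Candidates examined & Guarantee & bits & decibans\\
\midrule
Arbitrary & up to $m(a,b)$ & both bounds, exponents $1\pm a$ & $1$ & $3.01$\\
Independent & up to three & both bounds, exponents $1\pm b$ & $1$ & $3.01$\\
Arbitrary & up to three & both bounds, exponents $1\pm2b$ & $\frac12$ & $1.51$\\[2pt]
Arbitrary & up to three & lower bound, exponent $1+2b$ & $\frac12\log_23$ & $2.39$\\
\bottomrule
\end{tabular}
\end{table}

The figures in \cite{sb} are means over inputs for one refinement of a three-outcome space, so they are lower bounds on the largest value of $\Delta_3$ over those inputs. The zero-shot values, 5.0 and 17.5 decibans, exceed every threshold in the table. This does not show that those readings are $\delta$-wrong for small $\delta$. It shows that a tolerance wide enough to accept them also accepts, on larger outcome spaces, models that are. The student values, 0.20 and 0.69 decibans, are $0.066$ and $0.229$ bits. If they held as bounds over all three-candidate refinements of a larger outcome space, Theorem~\ref{th:half} would give exponents of about $1\pm0.13$ and $1\pm0.46$. If they held for large candidate sets as well, Theorem~\ref{th:main} would bring the widths of these ranges arbitrarily close to half.

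\section{Scope and limitations}\label{sec:limits}
The hypotheses bound the largest departure for a fixed input. A small mean over a benchmark does not establish them. Theorem~\ref{th:root3} needs no such hypothesis, since for any list of questions it returns either a distribution or a violation, but it covers only the lower bound. Its number of model queries does not depend on $K$. Its computation does, and the events it poses can be long to describe. We have not run it on a trained model.

The thresholds and exponents are sharp, but the constants have not been optimized. For example $\Gamma_{0.2}\approx6.7$, so at moderate departures the bounds are informative mainly for rare events and large log-odds. By \eqref{eq:theta}, sets of $m$ candidates give some uniform representation whenever $b<(m-3)/(m-1)$. We have not determined the exact thresholds for each fixed $m\ge4$, nor whether \eqref{eq:main} holds with $a=b$ when the scores are not independent and $\Delta_\infty\le b$.

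The failures at the thresholds require large outcome spaces. For any $b$, taking $s=\ln(4K)$ in the duality step of Theorem~\ref{th:root3} makes $F$ empty with positive probability. The bound \eqref{eq:sure} then shows that every model with $\Delta_3\le b$ satisfies the lower bound with exponent $1+2b$ and constant $\Lambda^4\{2\ln(4K)\}^{1+2b}$. The examples of Propositions~\ref{prop:cover} and~\ref{prop:root3} with $n=2k$ require a constant of order at least $\log K$. At each of these two thresholds, the best constant in the lower bound therefore changes from bounded to polynomially growing in the number of binary attributes.

Finally, the representing distribution describes the model and need not describe the world. A model that reproduces a biased but coherent teacher has departure zero, so the comparison with realized outcomes recommended in \cite{sb} remains necessary.

\section{Conclusion}\label{sec:conclusion}
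A bound on the change in odds under a single refinement ties all the forecasts of a model to one distribution, uniformly in the number of outcomes, exactly when the bound is below one bit. In that range the worst distortion has the exponents of a temperature error, whether or not the candidates are scored independently. At one bit the guarantee is lost entirely. The three-candidate test reaches the full range for independent scores. For scores computed in a shared context it doubles the distortion, loses the upper bound at half a bit and loses the lower bound at the odds factor $\sqrt3$.

Four points follow for the design of a coherence audit.
\begin{enumerate}
\item \emph{Scale.} Departures should be recorded in log-odds, and their maximum should be reported along with their mean. On this scale a tolerance controls the forecasts of rare events, as in \eqref{eq:logit}.
\item \emph{Tolerance.} A tolerance of one bit or more cannot exclude models that are confidently wrong at every outcome. For a shared-context model tested with three candidates, the corresponding limit is the odds factor $\sqrt3$.
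\item \emph{Size of the candidate sets.} Three candidates suffice for independent scores. For other models larger sets give strictly stronger guarantees, and the size needed does not grow with the number of outcomes.
\item \emph{Diagnosis.} When a list of forecasts violates the lower bound of Theorem~\ref{th:root3} for every distribution, an offending refinement can be found with an expected number of queries proportional to the length of the list.
\end{enumerate}

\end{document}
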